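# Lower Bounds for Compactly Supported Affine Dictionaries and a Logarithmic Gain for Daubechies Wavelets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $n$-term approximation of the Sobolev ball $W_p^{r,d}$ in $L_q[0,1]^d$ by affine images of a single function. For every compactly supported integrable generator the error is at least $c(n\log(nR))^{-r/d}$, provided that each term has support of diameter at most $R$ and the sum has $L_1(\mathbb R^d)$ norm at most $e^{nR}$. No algebraic structure is assumed. We then show that, for $q\le 2\le p$, the tensor-product Daubechies wavelet with more than $r$ vanishing moments achieves error $O((n\log n)^{-r/d})$ within these constraints, with $R$ bounded. Freeing the dilations and translations of this wavelet therefore improves on the classical rate $n^{-r/d}$, even in one variable. In contrast, compactly supported univariate spline wavelets cannot improve on $n^{-r}$.**

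***Index Terms*—Affine invariance, approximation error, Daubechies wavelets, dictionaries.**

## I. Introduction

Wavelets enter nonlinear approximation in two ways. One may select $n$ terms from a basis, in which case the dilations and translations lie on a dyadic grid. One may also treat these parameters as free real variables, as in a wavelet network. It is natural to ask whether the second scheme is more accurate than the first.

Wavelet bases approximate Sobolev classes of smoothness $r$ in $d$ variables at the rate $n^{-r/d}$ [6], and Kashin [10] showed that no orthonormal basis of $L_2[0,1]$ does better. The same rate appears in the upper bounds for wavelet networks [5], refinable functions [3], and Gaussians with free centers and widths [9]. We know of no better upper bound for a compactly supported orthonormal wavelet with free parameters.

Maiorov and Meir [14] proved the lower bound $c(n\log n)^{-r/d}$ for sums of $n$ terms $c_k\phi(A_kx+b_k)$, when $\phi$ is a rational, exponential, or spline function. Their proof bounds the pseudodimension on a grid, and needs an algebraic description of the values of $\phi$ there. It does not cover the Daubechies wavelets with two or more vanishing moments. Lower bounds valid for arbitrary generators are known when $\phi$ depends on fewer than $d$ variables [12], [8], and for translates without dilation on the torus [13], [7].

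We obtain two main results. The first extends the bound of [14] to *every* compactly supported integrable generator, under two size restrictions: the terms have at most polynomial width, and the sum is at most exponentially large outside the cube. The second shows that this bound is attained by the Daubechies wavelets with more than $r$ vanishing moments, in every dimension, for $q\le2\le p$. Under the size restrictions, the gain from freeing their parameters is thus exactly a factor $(\log n)^{r/d}$. Two short univariate results put this in context. Compactly supported spline wavelets gain nothing, while for some Meyer wavelets a single unrestricted term approximates every continuous function.

Logarithmic gains are familiar for random dictionaries in source coding [19], and for multilayer networks that extract bits [18]. Here the dictionary is a classical one, and the gain comes from the roughness of its generator. The Fourier transform of a Daubechies wavelet concentrates on a thin, irregular set, and most dilates of this set barely overlap.

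Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $r$, $d$, and the wavelet under discussion, but not on $n$, $R$, or the scale index $k$. We write $a\asymp b$ if $ca\le b\le Ca$.

## II. Preliminaries

Let $I^d=[0,1]^d$, let $r$ be a positive integer, and let $1\le p,q\le\infty$. Targets, generators, and coefficients are real. We put $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$. The norm $\|\cdot\|_2$ and the inner product refer to $L_2(\mathbb R)$.

*Definition 1 (Approximation Error):* The class $W_p^{r,d}$ consists of the functions whose derivatives of order at most $r$ have $L_p(I^d)$ norm at most $1$. For a set of functions $H$,
$$\operatorname{dist}(W_p^{r,d},H,L_q)=\sup_{f\in W_p^{r,d}}\ \inf_{h\in H}\|f-h\|_{L_q(I^d)}.$$

*Definition 2 (Affine Sums):* For $\phi:\mathbb R^d\to\mathbb R$, let $H_n(\phi)$ be the set of sums
$$h(x)=\sum_{k=1}^n c_k\phi(A_kx+b_k)$$
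with invertible matrices $A_k$. For $R\ge1$, let $H_{n,R}(\phi)$ consist of those sums in which every term has support of diameter at most $R$, and
$$\|h\|_{L_1(\mathbb R^d)}\le e^{nR}. \tag{1}$$

Condition (1) concerns only the sum, so arbitrarily large coefficients that cancel are allowed. For terms of width at most $R$ and for $nR$ large, it is automatic whenever $h$ stays bounded in some $L_q(\mathbb R^d)$. This is the case when the error is measured on the whole space.

We use the following form of Warren's theorem, with $\operatorname{sgn}0=1$.

*Lemma 2.1 ([20]):* Any $m$ polynomials of degree at most $D$ in $V\le m$ real variables produce at most $(4eDm/V)^V$ sign vectors.

Next we recall the Daubechies wavelets [4, Ch. 6]. Fix $N\ge2$. The compactly supported scaling function $\varphi$ and wavelet $\psi$ satisfy
$$\hat\varphi(\xi)=\prod_{j\ge1}m_0(2^{-j}\xi),\qquad \hat\psi(2\xi)=m_1(\xi)\hat\varphi(\xi),\qquad \sum_{l\in\mathbb Z}|\hat\varphi(\xi+2\pi l)|^2=1.$$
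Here $m_0,m_1$ are trigonometric polynomials with $|m_1(\xi)|=|m_0(\xi+\pi)|$ and $|m_0|^2+|m_1|^2=1$, and
$$|m_0(\xi)|^2=\cos^{2N}(\xi/2)\,w(\xi),\qquad w(\xi)=\sum_{j=0}^{N-1}\binom{N-1+j}{j}\sin^{2j}(\xi/2).$$
Any real spectral factor $m_0$ may be used. Note that $w=1$ on $2\pi\mathbb Z$ and $w>1$ elsewhere.

The functions $\psi_{jl}=2^{j/2}\psi(2^j\cdot-l)$ form an orthonormal basis of $L_2(\mathbb R)$. Those with $j<0$ have the same closed span as the integer translates of $\varphi$. The projection $P_J$ onto the closed span of those with $j<J$ satisfies the Jackson inequality (see [6])
$$\|f-P_Jf\|_2\le C2^{-Jt}\|f^{(t)}\|_2,\qquad t=1,\dots,N. \tag{2}$$

The proofs proceed as follows.

- For the lower bound, point values are replaced by integrals against polynomials. These are polynomials in the parameters, whatever the generator.
- For the upper bound, we first show that band-pass filtered copies of a wide Daubechies wavelet form a frame with small correlations.
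- It follows that suitable *random* functions, in a frequency band with $L$ degrees of freedom, can be approximated using $O(L/\log L)$ terms.
- An arbitrary function is split into such a random function and a function of small support. The latter is treated recursively with narrower wavelets.

## III. Lower Bounds

### A. Compactly Supported Functions

The idea of applying Warren's theorem to expansion coefficients instead of point values goes back to Maiorov [12], [13]. We combine it with the invariance of polynomials under the full affine group.

*Theorem 3.1:* Let $\phi\in L_1(\mathbb R^d)$ have compact support. For $n\ge2$, $R\ge1$, and $1\le p,q\le\infty$,
$$\operatorname{dist}(W_p^{r,d},H_{n,R}(\phi),L_q)\ge c\,(n\log(nR))^{-r/d},$$
where $c$ depends only on $r$ and $d$.

*Proof:* It suffices to take $p=\infty$ and $q=1$. Divide $I^d$ into $m=\tilde m^d$ equal cubes $Q_i$. Let $Q_i'$ and $Q_i''$ be concentric with $Q_i$, with one half and one quarter of its side length. Adding up smooth bumps, we obtain for each $\varepsilon\in\{\pm1\}^m$ a function $f_\varepsilon\in W_\infty^{r,d}$ that equals $\varepsilon_i\delta$ on $Q_i'$, where $\delta=cm^{-r/d}$.

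Let $h\in H_{n,R}(\phi)$. Discard every term whose support is not joined to $I^d$ by a chain of intersecting supports. This leaves $h$ unchanged on $I^d$ and preserves (1). Every point of $\operatorname{supp}h$ is now within $\Lambda=nR+\sqrt d$ of every point of $I^d$.

Put $t=1/(8\tilde m)$, and let $K(x)=\kappa(1-|x|^2/\Lambda^2)^D$ be normalized by $\int_{|x|\le t}K=1$. Comparison with the values of $K$ on $|x|\le t/2$ gives
$$0\le K(x)\le Cm\exp\Big(-\frac{3Dt^2}{4\Lambda^2}\Big)\le\frac\delta2e^{-nR},\qquad t\le|x|\le\Lambda,$$
for a suitable integer $D\le C(mnR)^3$.

Let $T_i=K*1_{Q_i''}$, a polynomial of degree at most $2D$. Define $g_i$ in the same way, with $K$ set to zero for $|x|>t$. Then $0\le g_i\le1$, $g_i$ is supported in $Q_i'$, and $\int g_i=v:=4^{-d}/m$. By (1), $|\int h(T_i-g_i)|\le v\delta/2$. Hence
$$\varepsilon_i\int hT_i\le0\quad\Longrightarrow\quad\int_{Q_i}|f_\varepsilon-h|\ge\varepsilon_i\int(f_\varepsilon-h)g_i\ge\frac{v\delta}2. \tag{3}$$

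A change of variables gives
$$\int hT_i=\sum_{k=1}^n c_k'\int\phi(u)\,T_i(A_k'u+b_k')\,du,$$
where $c_k'=c_k/|\det A_k|$, $A_k'=A_k^{-1}$, and $b_k'=-A_k^{-1}b_k$. The right side is a polynomial of degree at most $2D+1$ in the $V=n(d^2+d+1)$ primed variables. By Lemma 2.1, the vector $(\operatorname{sgn}\int hT_i)_{i\le m}$ takes at most $\exp(Cn\log(mnR))$ values when $m\ge V$. Choose $m\asymp n\log(nR)$ large enough that this number is less than $e^{m/8}$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Some $\varepsilon$ therefore differs from every attainable sign vector in at least $m/4$ places. By (3), $\|f_\varepsilon-h\|_{L_1(I^d)}\ge mv\delta/8=cm^{-r/d}$ for all $h$. □

The dependence on $R$ cannot be improved in general.

*Proposition 3.1:* Given $r$ and $d$, there is a bounded, compactly supported $\phi$ such that, for $n\ge C$ and $R\ge Cn^3$,
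$$\operatorname{dist}(W_\infty^{r,d},H_{n,R}(\phi),L_\infty)\le C(n\log(nR))^{-r/d}.$$

*Proof:* By [11], $W_\infty^{r,d}$ contains a uniform $Cj^{-r/d}$-net with at most $2^{j-1}$ elements. For each large $j$, list this net and the monomials of degree less than $r$ as $F_i$, $2^j\le i<2^{j+1}$, allowing repetitions. Extend each $F_i$ by zero outside $I^d$, and put $\phi(x)=\sum_iF_i(i^3(x-e_1/i))$, where $e_1=(1,0,\dots,0)$. The $i$th piece occupies a cube of side $i^{-3}$, at distance at least $i^{-2}/2$ from the others.

Divide $I^d$ into $\tilde n^d\asymp n$ equal cells. In the local coordinates of a cell, $f\in W_\infty^{r,d}$ is a Taylor polynomial plus $C\tilde n^{-r}$ times an element of $W_\infty^{r,d}$. A bounded number of the $F_i$ from list $j$, with bounded coefficients, approximate it to within $C\tilde n^{-r}j^{-r/d}$. Choose $\tilde n$ so that at most $n$ terms are used in all.

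If $2^j>2\sqrt d\,\tilde n$, the homothety taking piece $i$ to a cell takes all other pieces outside $I^d$. The resulting term has support of diameter at most $C8^j$. We may thus take $8^j\asymp R$. Condition (1) holds because $\|h\|_{L_1}\le CnR^d$. □

### B. Spline Wavelets

For the Haar wavelet, and for other compactly supported spline wavelets in one variable, the usual count of sign changes removes the logarithm.

*Proposition 3.2:* If $\phi:\mathbb R\to\mathbb R$ is piecewise polynomial with finitely many pieces, then $\operatorname{dist}(W_p^{r,1},H_n(\phi),L_q)\ge cn^{-r}$.

*Proof:* For $h\in H_n(\phi)$, the interval $[0,1]$ splits into at most $Cn$ intervals on each of which $h$ does not change sign. Take $f_\varepsilon$ as above, with alternating signs and $m=4\lceil Cn\rceil$. Group the cells into $m/2$ adjacent pairs. At least $m/4$ pairs lie within a single one of these intervals, and each such pair contributes at least $\delta/(2m)$ to the $L_1$ error. □

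### C. Meyer Wavelets

Orthonormality and smoothness alone give no lower bound for unrestricted sums. The next example is in the spirit of the universal functions of [1] and [15].

*Proposition 3.3:* There is a real orthonormal wavelet $\phi$ with $\hat\phi\in C_c^\infty(\mathbb R)$ such that $H_1(\phi)$ is dense in $C[0,1]$.

*Proof:* Let $\phi_0$ be a real Meyer wavelet [4, Ch. 4]. Its transform is smooth, supported in $2\pi/3\le|\xi|\le8\pi/3$, and nonzero at $\pm4\pi/3$. Let $X$ be the Fréchet space of smooth, real, odd, $2\pi$-periodic functions. For $\theta\in X$, the formula $\hat\phi_\theta=e^{i\theta}\hat\phi_0$ defines another real orthonormal wavelet.

The integer translates of $\phi_\theta$ span a dense subspace of $C[0,1]$. Indeed, a measure $\mu$ on $[0,1]$ that annihilates them satisfies $\sum_l(\hat\phi_\theta\overline{\hat\mu})(\xi+2\pi l)=0$. At $\xi=2\pi/3$, all terms with $l\ne-1$ vanish to infinite order. The entire function $\hat\mu$ then vanishes to infinite order at $-4\pi/3$, so $\mu=0$.

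Given a finite real sequence $(a_l)$ and a positive integer $K$, put
$$\epsilon_K=e^{-K}+\sup_{x\ge K}|\phi_\theta(x)|^{1/2},\qquad \theta_K(\xi)=\theta(\xi)-2\epsilon_K\sum_la_l\sin((K+l)\xi).$$
Since $\epsilon_K$ decays faster than every power of $K$, we have $\theta_K\to\theta$ in $X$. Expanding $e^{i(\theta_K-\theta)}$ to first order shows that
$$\epsilon_K^{-1}\phi_{\theta_K}(x+K)\to\sum_la_l\phi_\theta(x-l)$$
uniformly on $[0,1]$. Consequently, the set of $\theta$ for which $H_1(\phi_\theta)$ meets a given open ball of $C[0,1]$ is dense. It is also open. Apply Baire's theorem to a countable base of balls. □

## IV. Upper Bounds for Daubechies Wavelets

*Theorem 4.1:* Let $\psi$ be a Daubechies wavelet with $N>r$ vanishing moments, and put $\Psi(x)=\psi(x_1)\cdots\psi(x_d)$. There is a constant $R_0$ such that, for $n\ge2$ and $1\le q\le2\le p\le\infty$,
$$\operatorname{dist}(W_p^{r,d},H_{n,R_0}(\Psi),L_q)\le C(n\log n)^{-r/d}.$$
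Only diagonal matrices $A_k$ are needed.

The same upper bound holds for the larger set $H_n(\Psi)$. Under these hypotheses, Theorems 3.1 and 4.1 give, for each fixed $b\ge0$ and all $R_0\le R\le R_0n^b$,
$$\boxed{\operatorname{dist}(W_p^{r,d},H_{n,R}(\Psi),L_q)\asymp(n\log n)^{-r/d}.}$$

Until the last step of the proof we work in one variable. We write $L=2^k$, with $k\ge1$.

### A. The Spectrum

Let $w_k(t)=\prod_{j=0}^{k-1}w(2^jt)$. The following properties are standard for Gibbs measures [2], and we give a direct proof.

*Lemma 4.1:* There are $\rho>1$ and $\alpha_0>0$ such that $\nu_k=\rho^{-k}w_k$ has these properties, uniformly in $k$.

a) $|\log\nu_k(t)-\log\nu_k(t')|\le CL|t-t'|$.

b) $\int_0^{2\pi}\nu_k\asymp1$, and $\nu_k(t)\,dt$ is a doubling measure.

c) $\int_0^{2\pi}\nu_k^{1/2}\le CL^{-\alpha_0}$.

*Proof:* Part a) holds because $\log w$ is Lipschitz. For $a\in\{1/2,1\}$, let $M_k(a)$ be the mean of $w_k^a$ over a period. Let $I\ni t$ be a closed interval of length $2\pi2^{-j}$, with $0\le j\le k$. Since $w_k(t)=w_j(t)w_{k-j}(2^jt)$, part a) gives
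$$\frac1{|I|}\int_Iw_k^a\asymp w_j(t)^aM_{k-j}(a). \tag{4}$$
Averaging yields $M_k(a)\asymp M_j(a)M_{k-j}(a)$. By Fekete's lemma, applied in both directions, $M_k(a)\asymp\rho_a^k$ for some $\rho_a$. Jensen's inequality gives $\rho_a>1$.

Take $\rho=\rho_1$. Adjacent intervals of length $2\pi2^{-j}$ have comparable masses, by (4) if $j\le k$ and by a) if $j>k$. Together with periodicity, this proves b).

By Cauchy–Schwarz, $\rho_{1/2}^2\le\rho$, and c) follows once equality is excluded. Suppose that equality holds. Let $v$ be a weak limit point of the bounded sequence $\nu_k^{1/2}$ in $L_2(0,2\pi)$. By (4), the mean of $v$ over $I$ is comparable to $\nu_j(t)^{1/2}$. In particular, $v\ne0$.

Choose a Lebesgue point $t$ of $v$ such that $v(t)>0$ and $t/2\pi$ is normal in base $2$. Then $\nu_j(t)\asymp v(t)^2$ for all large $j$. For any $l$, there are arbitrarily large $j$ such that $2^jt$ lies within $2\pi2^{-l}$ of $2\pi\mathbb Z$. For these $j$ we have $w_l(2^jt)\asymp w_l(0)=1$, so $\nu_{j+l}(t)\le C\rho^{-l}\nu_j(t)$. This is a contradiction for large $l$. □

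Put $\gamma=L^N\rho^{-k/2}$. The product formula in Section II gives
$$|\hat\psi(\xi)|^2=\frac{\sin^{4N}(\xi/4)}{(\xi/4)^{2N}}\,w(\xi/2+\pi)\prod_{j\ge2}w(2^{-j}\xi),$$
and hence
$$\gamma^2|\hat\psi(Lt)|^2\asymp|t|^{-2N}\sin^{4N}(Lt/4)\,\nu_k(t),\qquad0<|t|\le4. \tag{5}$$

Dilations become translations on a logarithmic frequency axis. Let $\zeta$ be the probability density on $[-3,3]$ proportional to $\nu_k(e^x)$. The normalizing factor is of order one. The proof of the next lemma includes a finite-scale version of the smoothing of measures under repeated convolution, established in greater generality by Rossi and Shmerkin [17, Cor. 3.6].

*Lemma 4.2:* For some $\alpha\in(0,1]$ we have $\|\zeta*\sqrt\zeta\|_2^2\le CL^{-\alpha}$.

*Proof:* By doubling, there is $c_0>0$ such that $\int_{I'}\zeta\ge c_0\int_I\zeta$ for all intervals $I'\subset I\subset[-3,3]$ with $|I'|\ge|I|/4$.

Condition $\zeta$ on a dyadic interval and rescale it to $[0,1]$. A random variable $X$ with this law satisfies
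$$|\mathbb Ee^{2\pi ilX}|\le1-c_0,\qquad l\in\mathbb Z\setminus\{0\}. \tag{6}$$
Indeed, for any phase $\omega$, each of the $|l|$ periods of $\cos(2\pi lx-\omega)$ contains an interval of a quarter of its length on which the cosine is nonpositive.

Let $B$ be a large integer and $T=\lceil B/c_0\rceil$, so that $(1-c_0)^T\le2^{-B}$. Let $X_1,\dots,X_T$ be independent with density $\zeta$, and let $X_i^{(j)}$ be $X_i$ rounded down to a multiple of $2^{-jB}$. Fix $x$, and consider the events
$$E_j=\Big\{\Big|\sum_iX_i^{(j)}-x\Big|\le2T2^{-jB}\Big\}.$$

Condition on all the $X_i^{(j)}$, which determine $E_1,\dots,E_j$. By (6), the law of $2^{jB}\sum_iX_i$ modulo $1$ has all its nonconstant Fourier coefficients bounded by $2^{-B}$. Integration against a Fejér kernel of order $2^B$ shows that it gives mass at most $C2^{-B}$ to each interval of length $2^{-B}$. Since $E_{j+1}$ implies $|\sum_iX_i-x|\le3T2^{-(j+1)B}$, its conditional probability is at most $CT2^{-B}$.

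If $|\sum_iX_i-x|\le1/L$, then $E_j$ occurs for all $j\le k/B$. This has probability at most $2^B(CT)^{k/B}/L$. By Lemma 4.1a), $\zeta\le CL\,\zeta*1_{[-1/L,1/L]}$. Therefore
$$\|\zeta^{*T}\|_\infty\le C2^B(CT)^{k/B}\le C'L^{\alpha_0},$$
once $B$ is fixed so large that $(CT)^{1/B}\le2^{\alpha_0}$.

Finally, $(2\pi)^{-1}|\widehat{\sqrt\zeta}|^2$ is a probability density. Plancherel's theorem, the inequalities of Jensen and Young, and Lemma 4.1c) give
$$\|\zeta*\sqrt\zeta\|_2^{2T}\le\|\zeta^{*T}*\sqrt\zeta\|_2^2\le\|\zeta^{*T}\|_\infty\|\sqrt\zeta\|_1^2\le CL^{-\alpha_0}.$$
Take $\alpha=\min(1,\alpha_0/T)$. □

### B. Random Functions

Fix a function $\chi$ whose transform is real, even, smooth, and supported in $1/4\le|\xi|\le1$, with $\sum_{j\in\mathbb Z}\hat\chi(2^{-j}\xi)=1$ for $\xi\ne0$. Fix an even smooth function $0\le\vartheta\le1$, equal to $1$ on $\operatorname{supp}\hat\chi$ and supported in $\Omega=\{1/8\le|\xi|\le3/2\}$. Let $\Pi$ be the Fourier multiplier with symbol $\vartheta^2$, so that $\chi*\Pi y=\chi*y$.

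Let $\omega$ be a smooth probability density supported in $[1,2]$, and put
$$S(\xi)=\gamma^2\int|\hat\psi(aL\xi)|^2\omega(a)\,da.$$
By (5) and Lemma 4.1a), b), we have $S\asymp1$ on $\Omega$. The substitution $t=a|\xi|$ shows that every derivative of $S$ is bounded there, uniformly in $k$. For $\theta=(a,b)\in\Theta=[1,2]\times\mathbb R$, define real functions $g_\theta$ and a measure $\mu$ by
$$\hat g_\theta(\xi)=\vartheta(\xi)S(\xi)^{-1/2}\,\gamma\hat\psi(aL\xi)e^{-ib\xi},\qquad d\mu=\omega(a)\,da\,db.$$

By (5), $\|g_\theta\|_2\le C$. Moreover, $g_\theta$ is the convolution of $\gamma(aL)^{-1}\psi((\cdot-b)/(aL))$ with a function bounded in the Schwartz class, and $\gamma\le L^N$. Thus there is $C_0\ge1$ such that, for every $A$,
$$|g_\theta(x)|\le C_A|x-b|^{-A}\quad\text{when }|x-b|\ge C_0L. \tag{7}$$
The definition of $S$ gives the reproducing formula
$$\int_\Theta\langle y,g_\theta\rangle g_\theta\,d\mu=\Pi y. \tag{8}$$
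Let $\Theta_0$ be the part of $\Theta$ where $|b|\le(2C_0+2)L$.

*Lemma 4.3:* $\displaystyle\iint_{\Theta_0\times\Theta_0}\langle g_\theta,g_{\theta'}\rangle^4\,d\mu\,d\mu\le CL^{1-\alpha}$.

*Proof:* Put $U(x)=\int\sqrt{\zeta(t)\zeta(t+x)}\,dt\le1$ and $V(x)=\int\zeta(t)\zeta(t+x)\,dt$. By (5) and Plancherel's theorem,
$$|\langle g_\theta,g_{\theta'}\rangle|\le CU(\log(a/a')),\qquad\int_{\mathbb R}\langle g_\theta,g_{\theta'}\rangle^2db'\le CV(\log(a/a')).$$
The double integral is therefore at most $CL\int U^2V\le CL\int UV=CL\|\zeta*\sqrt\zeta\|_2^2$. Apply Lemma 4.2. □

For compactly supported $y\in L_2$, define the seminorm
$$\Phi(y)=\inf_{Y\in L_1(\Theta_0,\mu)}\left\{\sqrt{\frac kL}\,\|Y\|_{L_1}+L^{\alpha/32}\Big\|\int_{\Theta_0}(\langle y,g_\theta\rangle-Y_\theta)g_\theta\,d\mu\Big\|_2\right\}.$$
The choice $Y_\theta=\langle y,g_\theta\rangle$ gives only $\Phi(y)\le C\sqrt k\,\|y\|_2$. For random $y$ the factor $\sqrt k$ disappears, and this is the source of the logarithm.

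*Lemma 4.4:* Let $u_i$ be finitely many disjointly supported functions on $[0,L]$, with $\sum_i\|u_i\|_2^2\le1$ and $\max_i\|u_i\|_2^2\le L^{-1+\alpha/6}$. If the $Z_i$ are independent standard Gaussian variables and $k$ is large, then
$$\mathbb E\,\Phi\Big(\sum_iZ_iu_i\Big)\le C.$$

*Proof:* Define $t\ge1$ by $e^{t^2}=L^{\alpha/32}$, so that $t\asymp\sqrt k$. Let $F(z)=e^{-t^2/2}\sinh(tz)/t$. If $Z,Z'$ are jointly Gaussian standard variables with correlation $\varrho$, then $\mathbb E|F(Z)|\le1/t$, and
$$\big|\mathbb E(F(Z)-Z)(F(Z')-Z')\big|=\Big|\frac{\sinh(t^2\varrho)}{t^2}-\varrho\Big|\le e^{t^2}|\varrho|^3. \tag{9}$$

Put $X_\theta=\sum_iZ_i\langle u_i,g_\theta\rangle$. Let $\sigma_\theta^2$ be its variance, and let $\varrho_{\theta\theta'}$ be its correlation with $X_{\theta'}$. By (8) and Bessel's inequality,
$$\int_\Theta\sigma_\theta^2\,d\mu\le1,\qquad\iint_{\Theta\times\Theta}(\sigma_\theta\sigma_{\theta'}\varrho_{\theta\theta'})^2d\mu\,d\mu=\sum_{i,j}\langle\Pi u_i,u_j\rangle^2\le L^{-1+\alpha/6}. \tag{10}$$

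Let $\sigma_*=1/(t\sqrt L)$ and $\Theta_1=\{\theta\in\Theta_0:\sigma_\theta>\sigma_*\}$. Set $Y_\theta=\sigma_\theta F(X_\theta/\sigma_\theta)$ on $\Theta_1$, and $Y_\theta=X_\theta$ on the rest of $\Theta_0$. Then
$$\mathbb E\|Y\|_{L_1}\le\sigma_*\mu(\Theta_0)+t^{-1}\mu(\Theta_0)^{1/2}\le C\sqrt{L/k}.$$

On $\Theta_1\times\Theta_1$ we have $(\sigma_\theta\sigma_{\theta'})^{4/3}\varrho_{\theta\theta'}^4\le\sigma_*^{-4/3}(\sigma_\theta\sigma_{\theta'}\varrho_{\theta\theta'})^2$. Hence (9), Hölder's inequality, Lemma 4.3, and (10) give
$$\begin{aligned}\mathbb E\Big\|\int_{\Theta_0}(X_\theta-Y_\theta)g_\theta\,d\mu\Big\|_2^2&\le e^{t^2}\iint_{\Theta_1\times\Theta_1}|\langle g_\theta,g_{\theta'}\rangle|\,\sigma_\theta\sigma_{\theta'}|\varrho_{\theta\theta'}|^3\,d\mu\,d\mu\\&\le Ce^{t^2}L^{(1-\alpha)/4}\,\sigma_*^{-1}\,L^{-3/4+\alpha/8}\\&=Cte^{t^2}L^{-\alpha/8}\le CL^{-\alpha/16}.\end{aligned}$$
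Both terms in the definition of $\Phi$ thus have bounded expectation. □

### C. Counting Terms

The functions $g_\theta$ are not finite sums of wavelets, so we must account for the cost of approximating them. Fix $s$ with $r<s<N$, and put
$$\tau=\frac1{s+1/2}<1,\qquad\beta=1-\frac\tau2=s\tau.$$

*Definition 3 (Cost):* Call $\psi((\cdot-b)/a)$, $a>0$, a wavelet of scale $a$. For $M>0$, let
$$[F]_M=\inf\sum_in_i^\beta\|F_i\|_2^\tau.$$
The infimum runs over all expansions $F=\sum_iF_i$ in $L_2(\mathbb R)$, where $F_i$ is a linear combination of $n_i\ge1$ wavelets of scale at most $2M$.

The cost is countably subadditive, homogeneous of degree $\tau$, translation invariant, and nonincreasing in $M$.

*Lemma 4.5:* If $[F]_M<\infty$, then for each $n\ge1$ there is a combination $h$ of at most $n$ wavelets of scale at most $2M$ such that $\|F-h\|_2\le C[F]_M^{1/\tau}n^{-s}$.

*Proof:* Take an expansion with nonzero $F_i$ and finite cost $E=\sum_in_ix_i^\tau$, where $x_i=\|F_i\|_2/\sqrt{n_i}$. Put $\lambda=n/(3E)$ and $p_i=\min(1,\lambda x_i^\tau)$. Form $h$ by including each $F_i/p_i$ independently with probability $p_i$. The expected number of wavelets is at most $n/3$, and
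$$\mathbb E\|F-h\|_2^2\le\lambda^{-1}\sum_{p_i<1}n_ix_i^{2-\tau}\le E\lambda^{1-2/\tau}=CE^{2/\tau}n^{-2s}.$$
Apply Markov's inequality to both quantities. □

*Lemma 4.6:* We have $[\chi*g_\theta]_L\le C$ for all $\theta\in\Theta$. If $u$ is supported in an interval of length $1$, then $[\chi*u]_1\le C\|u\|_2^\tau$.

*Proof:* Consider a real function $G$ with $\hat G(\xi)=\gamma\lambda(\xi)\hat\psi(L\xi)$. Assume that $\lambda$ is smooth and supported in $1/4\le|\xi|\le2$, and that $\lambda$ and each of its derivatives are uniformly bounded. We show that $G$ has an expansion of bounded cost in wavelets of scale $L$.

Define $v$ by $\hat v(\xi)=\gamma(1-e^{-i\xi})^N\hat\psi(L\xi)$. It is a combination of $N+1$ wavelets of scale $L$. The refinement equations give $\hat v=Q\hat\varphi$, with $Q$ a trigonometric polynomial. On $[-\pi,\pi]$ we have $|\hat\varphi|\ge c$, and $|\hat v|^2\le C\nu_k$ by (5). Hence
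$$2\pi\|v\|_2^2=\int_{-\pi}^\pi|Q|^2\le C.$$

Now $G=K*v$, where $\hat K=\lambda(1-e^{-i\xi})^{-N}$, and $K$ is bounded in the Schwartz class. For $j\ge0$, form the Riemann sum
$$G_j=2^{-j}\sum_{l\in\mathbb Z}K(2^{-j}l)\,v(\cdot-2^{-j}l).$$
By Poisson summation,
$$2\pi\|G-G_j\|_2^2=\int|\hat K(\xi)Q(\xi)|^2\sum_{l\ne0}|\hat\varphi(\xi+2\pi2^jl)|^2\,d\xi.$$
Since $|m_0|\le1$, the inner sum is at most
$$\sum_{l\ne0}|\hat\varphi(2^{-j}\xi+2\pi l)|^2=1-|\hat\varphi(2^{-j}\xi)|^2\le\sum_{i>j}|m_1(2^{-i}\xi)|^2\le C2^{-2jN}$$
for $|\xi|\le2$. Thus $\|G-G_j\|_2\le C2^{-jN}$.

Choose $\eta>0$ with $(1+\eta)s<N$. By the rapid decay of $K$, the same error bound holds after truncating $G_j$ to $|l|\le2^{j(1+\eta)}$. The first truncated sum and the successive differences form an expansion of $G$, of cost at most $C\sum_j2^{j\tau((1+\eta)s-N)}\le C$.

For the first assertion, take $\lambda(\xi)=(\hat\chi S^{-1/2})(\xi/a)$, then dilate by $a$ and translate by $b$. For the second, assume $\operatorname{supp}u\subset[0,1]$ and $\|u\|_2=1$. Take $L=2$ and $\lambda=\hat\chi\hat u/(\gamma\hat\psi(2\cdot))$. By (5), the denominator does not vanish on $\operatorname{supp}\hat\chi$. □

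### D. Arbitrary Functions

Let $\Gamma_k$ be the least constant such that
$$[\chi*u]_L\le\Gamma_kL^\beta\|u\|_2^\tau$$
for all $u$ supported in an interval of length $L=2^k$. Cutting $u$ into unit pieces, and using Lemma 4.6 and Hölder's inequality, gives $\Gamma_k\le C$. For any $u\in L_2(\mathbb R)$, subadditivity gives
$$[\chi*u]_L\le\Gamma_kL^\beta\sum_{l\in\mathbb Z}\|u\|_{L_2(lL,(l+1)L)}^\tau. \tag{11}$$

*Lemma 4.7:* $\Gamma_k\le Ck^{-\beta}$.

*Proof:* Let $\epsilon,\eta\in(0,1/2)$ be constants to be fixed below, and let $k$ be large in terms of them. Put $j=\lceil\alpha k/7\rceil<k$ and $\ell=2^j$. Let $u$ be supported in $[0,L]$, with $\|u\|_2=1$. Cut it into $L/\ell$ pieces $u_i$ on consecutive intervals of length $\ell$.

Call a piece *heavy* if $\|u_i\|_2^2>\ell/(\epsilon L)$, and *light* otherwise. There are at most $\epsilon L/\ell$ heavy pieces. By Hölder's inequality, their sum $u'$ satisfies
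$$[\chi*u']_L\le\epsilon^\beta\,\Gamma_jL^\beta. \tag{12}$$

Attach independent standard Gaussian variables $Z_i$ to the light pieces. Let $\delta_i$ be the indicator that $Z_i$ falls below its $\epsilon$-quantile. Then $u=u'+u''+y$, where
$$u''=\sum_{\text{light}}\frac{\delta_i}\epsilon u_i,\qquad y=\sum_{\text{light}}\Big(1-\frac{\delta_i}\epsilon\Big)u_i.$$
For the sparse part, Hölder's inequality gives
$$\mathbb E[\chi*u'']_L\le\epsilon^{1-\tau}\Gamma_j\ell^\beta\sum_i\|u_i\|_2^\tau\le\epsilon^{1-\tau}\Gamma_jL^\beta.$$

Both $1-\delta_i/\epsilon$ and $\mathbb E(Z_i\mid\delta_i)$ are nonzero, mean-zero functions of $\delta_i$, so they are proportional. Hence $y$ is a multiple, depending only on $\epsilon$, of a conditional expectation of $\sum_{\text{light}}Z_iu_i$. The light pieces satisfy the hypotheses of Lemma 4.4 for large $k$. By Jensen's inequality, $\mathbb E\Phi(y)\le C_\epsilon$. We may therefore fix an outcome with $\Phi(y)\le3C_\epsilon$ and
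$$[\chi*u'']_L\le3\epsilon^{1-\tau}\Gamma_jL^\beta. \tag{13}$$

Choose $Y$ nearly attaining the infimum in $\Phi(y)$, so that $\|Y\|_{L_1}\le C_\epsilon\sqrt{L/k}$. We have $\|y\|_1\le\sqrt L/\epsilon$, so by (7) the contribution of $\Theta\setminus\Theta_0$ to (8) tends to zero as $k\to\infty$. For large $k$, then,
$$\Big\|\Pi y-\int_{\Theta_0}Y_\theta g_\theta\,d\mu\Big\|_2\le\eta.$$

We now use Maurey's sampling argument [16]. Draw $\theta_1,\dots,\theta_m$ independently from the probability measure proportional to $|Y|\,d\mu$, and put
$$g=\frac{\|Y\|_{L_1}}m\sum_{i=1}^m\operatorname{sgn}(Y_{\theta_i})\,g_{\theta_i},$$
with $g=0$ if $Y=0$. The mean square distance from $g$ to $\int Y_\theta g_\theta\,d\mu$ is at most $C\|Y\|_{L_1}^2/m$. With $m=\lceil C_{\epsilon,\eta}L/k\rceil$, some outcome gives $\|z\|_2\le2\eta$ for the residual $z=\Pi y-g$. By Lemma 4.6,
$$[\chi*g]_L\le Cm^{1-\tau}\|Y\|_{L_1}^\tau\le C_{\epsilon,\eta}(L/k)^\beta. \tag{14}$$

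By (7) and the rapid decay of the kernel of $\Pi$, we have $|z(x)|\le C_\epsilon\sqrt L\,|x|^{-3/\tau}$ for $|x|\ge(4C_0+4)L$. Thus (11) yields
$$[\chi*z]_L\le C_1\eta^\tau\Gamma_kL^\beta+C_\epsilon, \tag{15}$$
where $C_1$ is independent of $\epsilon$ and $\eta$. Fix $\eta$ so that $C_1\eta^\tau\le1/2$.

Since $\chi*u=\chi*(u'+u''+g+z)$, we can add (12)–(15), take the supremum over $u$, and absorb the finite quantity $\Gamma_k/2$. As $\beta>1-\tau$, the result is
$$\Gamma_k\le8\epsilon^{1-\tau}\Gamma_j+C_\epsilon k^{-\beta}.$$
Fix $\epsilon$ so that $8\epsilon^{1-\tau}(7/\alpha)^\beta\le1/2$. Then $k^\beta\Gamma_k\le\frac12j^\beta\Gamma_j+C$ for all large $k$, and the lemma follows by induction. □

### E. Sobolev Functions

*Proof of Theorem 4.1:* It suffices to take $p=q=2$ and $n$ large.

Let $\mathcal E_J$ be the orthonormal family of those $\varphi(\cdot-l)$ and $\psi_{jl}$, $0\le j<J$, whose supports meet $[0,1]$. It has $O(2^J)$ elements. The restrictions to $[0,1]$ of the translates $\varphi(\cdot-l)$ span a finite-dimensional space. The restrictions of the $\psi_{jl}$ with $j<0$ span a dense subspace of it, hence all of it. Each scaling function in $\mathcal E_J$ may therefore be replaced, without change on $[0,1]$, by a fixed finite combination of wavelets.

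First let $d=1$. Extend $f\in W_2^{r,1}$ to a function of bounded Sobolev norm supported in $[-1,2]$. Write $f=f_0+\sum_{k\ge1}f_k$, where $\hat f_k=\hat\chi(2^{-k}\cdot)\hat f$ for $k\ge1$. The function $f_0$ is band-limited. By (2), $O(n)$ wavelets of bounded scale approximate it on $[0,1]$ to within $Cn^{-N}\le C(n\log n)^{-r}$.

For $k\ge1$, define $u_k$ by $\hat u_k=\vartheta(2^{-k}\cdot)\hat f$, so that $\hat f_k=\hat\chi(2^{-k}\cdot)\hat u_k$. We have $\|u_k\|_2\le C2^{-kr}$, and $|u_k(x)|\le C_A2^k(2^k|x|)^{-A}$ for $|x|\ge4$ and every $A$. Hence $\sum_l\|u_k\|_{L_2(l,l+1)}^\tau\le C2^{-kr\tau}$. After the unitary dilation by $2^k$, (11) and Lemma 4.7 give
$$[f_k]_1\le C(2^k/k)^{s\tau}2^{-kr\tau}.$$
Since $s>r$, the sum of these bounds over $k\le J$ is at most a constant times the last one. Apply Lemma 4.5 to $\sum_{k=1}^Jf_k$, and note that $\|\sum_{k>J}f_k\|_2\le C2^{-Jr}$. We find that $n$ wavelets approximate $f-f_0$ to within
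$$C2^{-Jr}\Big(1+\Big(\frac{2^J}{Jn}\Big)^s\Big).$$
Take $2^J\asymp n\log n$. Altogether, we obtain a combination $h$ of $O(n)$ wavelets of bounded scale with
$$\|f-h\|_{L_2(0,1)}\le C(n\log n)^{-r},\qquad\|h\|_2\le C. \tag{16}$$

Now let $d\ge2$. Extend $f$ to $\mathbb R^d$ with bounded Sobolev norm, and apply $P_J$ in each of the variables $x'=(x_2,\dots,x_d)$. By (2), the error is at most $C2^{-Jr}$. On the cube, the result equals $\sum_iF_i(x_1)E_i(x')$, where the $E_i$ are the $O(2^{J(d-1)})$ tensor products of elements of $\mathcal E_J$. By Bessel's inequality, the Sobolev norms $B_i$ of the $F_i$ satisfy $\sum_iB_i^2\le C$.

By (16), each $F_i$ can be approximated on $[0,1]$ to within $CB_i2^{-Jr}$ using $O(2^J/J)$ wavelets. The $E_i$ are orthonormal on $\mathbb R^{d-1}$, so the total error on the cube is at most $C2^{-Jr}$. Replace the scaling functions in the $E_i$ as above. This gives a sum $h$ of at most $C2^{Jd}/J$ affine images of $\Psi$, with diagonal matrices and supports of bounded diameter.

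Take the largest $J$ for which this number is at most $n$. Then $2^{Jd}\asymp n\log n$, and the error is at most $C(n\log n)^{-r/d}$. Finally, $\|h\|_{L_2(\mathbb R^d)}\le C\sum_iB_i\le C\sqrt n$, and $\operatorname{supp}h$ has measure $O(n)$. Thus $\|h\|_{L_1(\mathbb R^d)}\le Cn$, and $h\in H_{n,R_0}(\Psi)$ for a suitable $R_0$. □

*Remark 1:* The matching lower bound is proved for $H_{n,R}(\Psi)$. We have not excluded a further gain from sums that violate the size restrictions of Definition 2. The exact order for $q>2$, for $p<2$, or for $r\ge N$ is also not determined here. The construction is probabilistic, and we make no claim about its computational cost.
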